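\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\begin{document}
\title{Merging variables: the black-box cost of a strong local extremum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The cost of a strong local extremum}
\institute{}
\maketitle

\begin{abstract}
Semenov's merging variables hill climbing splits $n$ Boolean variables into random blocks, optimizes one block at a time, and then draws new blocks. We bound the worst-case number of evaluations that any randomized black-box algorithm needs to find a strong local extremum, that is, a point which is locally optimal for all but an $\varepsilon$-fraction of the splittings. For equal blocks of size $l\le n/2$ and fixed $\varepsilon\in(0,1)$, this number is $\Theta(\sqrt{n2^n})$, the cost of single-bit local search, if and only if $l=O(\sqrt n)$. For two equal blocks it is $(1+\sqrt2)^{n/2}$ up to polynomial factors, even if the algorithm may choose the splitting after seeing the function values. For arbitrary prescribed block sizes with maximum $l\le(n+1)/2$ and every $\varepsilon\le1/2$, our upper and lower bounds differ by a factor $O(1+l^2/n)$. We also settle the case of splittings fixed in advance: for every set $S$ of moves that includes the single-bit flips, a local extremum costs $\Theta(\sqrt{2^n|S|})$ evaluations. This extends Zhang's tight bound for the hypercube to all connected Cayley graphs of $\mathbb Z_2^n$.
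\end{abstract}

\section{Basic notions and problem statement}

We maximize a function $f:\{0,1\}^n\to\mathbb R$ of the variables $X=\{x_1,\ldots,x_n\}$, given by an oracle. Put $N=2^n$. We identify a vector $v\in\{0,1\}^n$ with its support in $X$, write $|v|$ for its weight, and write $\oplus$ for addition modulo 2. One point is \emph{better} than another if its value of $f$ is strictly larger.

A \emph{merging mapping} \cite{Semenov} is a surjection $\mu$ from $X$ onto a set of $r<n$ new variables. Their preimages $X_1,\ldots,X_r$ are the \emph{blocks} of $\mu$. One iteration of Merging Variable Hill Climbing (MVHC) draws a random $\mu$ and climbs to a local maximum, where a move may rewrite any one block arbitrarily. The neighborhood of a point $\alpha$ is thus $\alpha\oplus S_\mu$, where $S_\mu$ consists of all subsets of blocks.

\begin{definition}
A move set is a set $S\subseteq\{0,1\}^n$ containing all vectors of weight at most $1$. A point $\alpha$ is an $S$-maximum if no point of $\alpha\oplus S$ is better than $\alpha$.
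\end{definition}

In \cite[Section 3]{Semenov} a point is called a strong local extremum if it survives a large number $K$ of random merging mappings. We use the following quantitative form of this notion. The \emph{type} of $\mu$ is $(l_1,\ldots,l_r)$, where $l_j=|X_j|$. A \emph{random merging mapping} is drawn uniformly from all mappings of a prescribed type. We put $l=\max_jl_j$ and assume $l\le(n+1)/2$. This forces $n\ge3$, and it holds for all uniform mappings of \cite{Semenov} (those whose block sizes differ by at most one) with $r\ge2$.

\begin{definition}
Let $0\le\varepsilon<1$. A point $\alpha$ is $\varepsilon$-strong if
$$\Pr\nolimits_\mu\{\alpha\text{ is not an }S_\mu\text{-maximum}\}\le\varepsilon .$$
\end{definition}

The parameter $\varepsilon$ plays the role of $1/K$. A $\frac1{10K}$-strong point survives $K$ fresh mappings with probability at least $0.9$. For $K>3$, a point that is not $\frac3K$-strong survives them with probability at most $e^{-3}$.

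\begin{example}
Take ten blocks of size ten. If only one point is better than $\alpha$, and it lies at distance 2, then $\alpha$ is $\frac1{11}$-strong. If flipping $x_1$ together with any other variable improves $\alpha$, then every mapping of this type has an improving move.
\end{example}

\begin{definition}
The cost of a search problem is the least $T$ such that some randomized algorithm solves it for every $f$, with probability at least $2/3$, using at most $T$ evaluations of $f$. We denote by $R(S)$ the cost of finding an $S$-maximum, and by $R_\varepsilon$ the cost of finding an $\varepsilon$-strong point for the prescribed type.
\end{definition}

We require the output point to have been evaluated, which adds at most one evaluation. All other computation is free. The lower bounds below therefore also cover the tabu lists and SAT-guided restarts proposed in \cite{Semenov}. Implied constants are absolute unless stated otherwise.

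For single-bit moves the cost is $\Theta(\sqrt{n2^n})$, by results of Aldous \cite{Aldous} and Zhang \cite{Zhang}. We ask how much merging adds to this. For $r$ blocks of size $l$, one mapping fixed in advance raises the cost to $\Theta(\sqrt{r2^l2^n})$ (Section~\ref{sec:fixed}). For random mappings and fixed $\varepsilon>0$, the cost stays within a constant factor of $\sqrt{n2^n}$ precisely as long as $l=O(\sqrt n)$ (Sections~\ref{sec:random} and~\ref{sec:uniform}).

The reason for the difference is that a random mapping rarely allows any particular long move. A point that is often improved by long moves must therefore have many better points around it, and finding one of them overtakes many others.

\section{Hidden chains of points}\label{sec:chains}

All our hard functions hide a chain of points with increasing values, in the tradition of \cite{Aldous,Aaronson}. Let $P_0=(0^n),P_1,\ldots,P_L$ be finite lists of points, possibly with repetitions. Concatenate them and number the positions from 1. The \emph{chain function} is
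$$
f(v)=\begin{cases}\text{the position of the last occurrence of }v,&\text{if $v$ is listed},\\ -|v|,&\text{otherwise.}\end{cases}
$$
Two properties are immediate.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item An unlisted point has a better point at Hamming distance 1.
\item Every entry after the last occurrence of a listed point $v$ is better than $v$.
\end{enumerate}

\begin{lemma}\label{lem:progress}
Suppose that the lists are random and that
$$\Pr\{v\in P_{j+d}\mid P_0,\ldots,P_j\}\le p_d$$
for all $v$ and all $j\ge0$, $d\ge1$ with $j+d\le L$. Let $\sum_{d=1}^Ldp_d\le\rho\le1/10$. Then an algorithm making $T\le L/(200\rho)$ evaluations of the chain function evaluates a point of $P_L$ with probability at most $1/5$.
\end{lemma}

\begin{proof}
By fixing its coins we may assume that the algorithm is deterministic. Put $q=\lfloor1/(10\rho)\rfloor\ge1/(20\rho)$. We follow the run with a counter $J$, initially 0, which is updated after each evaluation of a point $v$.
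\begin{itemize}
\item If $v\in P_t$ for some $t>J$, then $J$ \emph{jumps} to the largest such $t$.
\item Otherwise, if $J<L$ and this was the $q$-th evaluation made at the current value of $J$, then $J$ increases by one. We call this a \emph{free step}.
\end{itemize}
There are at most $T/q$ free steps. If a point of $P_L$ is evaluated, the final value of $J$ is $L$.

Fix $j<L$. Simulate the algorithm and the counter with $P_{j+1},\ldots,P_L$ replaced by empty lists. Let $G_j$ be the set of points evaluated in this simulation while the counter equals $j$. Then $|G_j|\le q$, and $G_j$ is determined by $P_0,\ldots,P_j$.

The real and the simulated chain functions agree outside $P_{j+1}\cup\ldots\cup P_L$. Hence the two runs, with their counters, coincide up to and including the choice of the first point from this union. After that point is evaluated, the real counter exceeds $j$. So a real jump from $j$ to $j+d$ can only be caused by this first point, and it implies $G_j\cap P_{j+d}\ne\emptyset$. Its probability is at most $qp_d$.

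Summing over $j$ and $d$, the expected total length of the jumps is at most $Lq\rho$. By Markov's inequality the counter reaches $L$ with probability at most $q\rho+T/(qL)\le1/5$. \qed
\end{proof}

Next we need a walk that leaves every translate of $S$ quickly. The simple random walk need not do so, for instance when most of $S$ lies in a subgroup.

\begin{lemma}\label{lem:walk}
For every move set $S$ there are an integer $\delta\ge1$ and a random sequence $u_1,u_2,\ldots$ of elements of $S\oplus S$ with the following property. Let $j,i\ge0$ and $Z=u_{j+1}\oplus\ldots\oplus u_{j+i}$. Condition on all $u_t$ that do not occur in this sum. If $i\ge2\delta$, then $Z$ is uniform on $\{0,1\}^n$. If $i<2\delta$, then for every $v$
$$\Pr\{Z\in v\oplus S\}\le(i+1)^22^{-i/2}.$$
\end{lemma}

\begin{proof}
Let $\|v\|$ be the least number of elements of $S$ with sum $v$, and let $\delta=\max_v\|v\|$. Choose $s_1,\ldots,s_\delta\in S$ with $\|s_1\oplus\ldots\oplus s_\delta\|=\delta$. For $I\subseteq\{1,\ldots,\delta\}$ put $s_I=\bigoplus_{t\in I}s_t$. Then $\|s_I\|=|I|$, since a shorter representation of $s_I$ would shorten that of the whole sum. Consequently
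\begin{equation}\label{eq:cube}
s_I,\,s_{I'}\in v\oplus S\quad\Longrightarrow\quad|I\mathbin{\triangle}I'|\le2 .
\end{equation}
Extend the sequence $s_t$ periodically with period $\delta$.

Divide the positive integers into consecutive \emph{epochs} of length $\delta$. For each epoch independently, choose a uniform vector of $\{0,1\}^n$ and write it, by a fixed rule, as a sum of vectors $s'_t\in S$, one for each $t$ in the epoch. This is possible because $0^n\in S$. Let $\eta_1,\eta_2,\ldots$ be fair bits, independent of each other and of these choices. Put $u_t=\eta_ts_t\oplus s'_t$.

If $i\ge2\delta$, the interval $\{j+1,\ldots,j+i\}$ contains a whole epoch. The uniform vector of this epoch is independent of the other summands and of the conditioning. Hence $Z$ is uniform.

If $i<2\delta$, put $m=\min(i,\delta)\ge i/2$ and fix all random choices except $\eta_{j+1},\ldots,\eta_{j+m}$. Then $Z$ is a constant plus $s_I$, where $I$ is a uniform subset of a set of $m$ indices. By \eqref{eq:cube}, at most $1+m+\binom m2\le(i+1)^2$ of these $2^m$ subsets give $Z\in v\oplus S$. \qed
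\end{proof}

\begin{definition}
Let $S$ be a move set and $M\ge1$. A link with parameters $(S,M,w)$ consists of a random seed $\xi$ and of vectors $\gamma_1(\xi,u),\ldots,\gamma_w(\xi,u)$, defined for $u\in S\oplus S$, such that:
\begin{enumerate}[label={\rm(L\arabic*)},leftmargin=*]
\item $\gamma_w(\xi,u)=\theta(\xi)\oplus u$ for some function $\theta$;
\item for all $i$ and $u$, the distribution of $\gamma_i(\xi,u)$ is a mixture of uniform distributions on sets $v\oplus U$ with $U\subseteq S$ and $|U|\ge M$.
\end{enumerate}
\end{definition}

A link generates a random chain with $L=\lceil\sqrt{N/M}\rceil$. Take the sequence $(u_t)$ of Lemma~\ref{lem:walk} and independent copies $\xi_1,\ldots,\xi_L$ of the seed, also independent of $(u_t)$. Put $\alpha_0=0^n$ and
$$
P_t=\bigl(\alpha_{t-1}\oplus\gamma_1(\xi_t,u_t),\ \ldots,\ \alpha_{t-1}\oplus\gamma_w(\xi_t,u_t)\bigr),
$$
and let $\alpha_t$ be the last entry of $P_t$.

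\begin{lemma}\label{lem:link}
There is an absolute constant $c_0>0$ such that, for every link with $w\le c_0M$, an algorithm that outputs $\alpha_L$ with probability at least $2/3$ needs $\Omega(\sqrt{NM}/w)$ evaluations of the chain function.
\end{lemma}

\begin{proof}
Let $t=j+d$ and $Z=u_{j+1}\oplus\ldots\oplus u_{t-1}$. Condition on $\xi_1,\ldots,\xi_{t-1}$ and on all terms of $(u_i)$ outside this sum. This determines $P_0,\ldots,P_j$ and $u_t$. By (L1), each entry of $P_t$ is a constant plus $Z\oplus\gamma$, where $\gamma=\gamma_i(\xi_t,u_t)$ is conditionally independent of $Z$.

If $Z$ is uniform, so is the entry. Otherwise, by (L2), it suffices to consider $\gamma$ uniform on a set $v'\oplus U$. For every $v$, Lemma~\ref{lem:walk} then gives
$$\Pr\{Z\oplus\gamma=v\}=\frac{\Pr\{Z\in v\oplus v'\oplus U\}}{|U|}\le\frac{d^22^{-(d-1)/2}}M .$$
Thus we may take $p_d=w\bigl(d^22^{-(d-1)/2}/M+1/N\bigr)$. Since $L^2\le4N/M$,
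$$\sum_{d=1}^Ldp_d\le\frac{Cw}M,\qquad\text{where }C=4+\sum_{d\ge1}d^32^{-(d-1)/2}<\infty .$$
Put $c_0=1/(10C)$ and apply Lemma~\ref{lem:progress} with $\rho=Cw/M$. More than $L/(200\rho)\ge\sqrt{NM}/(200Cw)$ evaluations are needed. \qed
\end{proof}

\section{Local search with fixed merging mappings}\label{sec:fixed}

A point is a local maximum for each of the mappings $\mu_1,\ldots,\mu_K$ exactly when it is an $S$-maximum for $S=S_{\mu_1}\cup\ldots\cup S_{\mu_K}$. Up to a constant factor, the cost of finding such a point depends only on $n$ and the size of this union.

\begin{theorem}\label{thm:fixed}
For every move set $S\subseteq\{0,1\}^n$,
$$R(S)=\Theta\bigl(\sqrt{2^n|S|}\bigr).$$
\end{theorem}

\begin{proof}
The upper bound is due to Aldous \cite{Aldous} (see also \cite{Aaronson}): on a graph with $N$ vertices and maximum degree $\Delta\ge1$, steepest ascent from the best of $\lceil\sqrt{N\Delta}\rceil$ random vertices finds a local maximum with $O(\sqrt{N\Delta})$ expected evaluations. Markov's inequality turns this into a bound on $R(S)$.

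For the lower bound, fix a representation $u=u'\oplus u''$ with $u',u''\in S$ for each $u\in S\oplus S$. Let $\xi$ be uniform on $S$. Then $(\xi,\ \xi\oplus u',\ \xi\oplus u)$ is a link with parameters $(S,|S|,3)$. Consecutive entries of its chain differ by elements of $S$. By (F1) and (F2), the only $S$-maximum is $\alpha_L$. If $|S|\ge3/c_0$, Lemma~\ref{lem:link} gives the bound. Otherwise $n<|S|<3/c_0$, and the bound follows from $R(S)\ge1$. \qed
\end{proof}

Every generating set of $\mathbb Z_2^n$ contains a basis. After a linear change of coordinates, Theorem~\ref{thm:fixed} therefore applies to every connected Cayley graph of this group.

An improving single-bit flip is allowed by every merging mapping, so an $\varepsilon$-strong point has no such flip. The case $|S|=n+1$, which is Zhang's theorem, gives
\begin{equation}\label{eq:base}
R_\varepsilon=\Omega(\sqrt{nN})\qquad\text{for all }\varepsilon\in[0,1).
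\end{equation}

\section{Local search with random merging mappings}\label{sec:random}

A given set of $k\ge1$ variables lies in one block of a random mapping with probability
$$\pi_k=\sum_{j=1}^r\binom{l_j}k\Big/\binom nk .$$
We have $\pi_1=1$, $\pi_l>0$, $\pi_{l+1}=0$, and, because $l\le(n+1)/2$,
\begin{equation}\label{eq:pi}
\frac{\pi_{k+1}}{\pi_k}\le\frac{l-k}{n-k}\le\frac12\qquad(1\le k\le l).
\end{equation}
For a given $\varepsilon$, let $h\ge1$ be the largest integer with $\pi_h>\varepsilon$. Both of our bounds are expressed through the numbers
$$
b_k=\pi_k\sqrt{\binom nk},\qquad a_k(\varepsilon)=\frac{b_k}{\pi_k+\varepsilon}\qquad(1\le k\le l).
$$

We begin with the algorithm. It compares points by their values of $f$, breaking ties lexicographically; we say \emph{higher} for this total order. Put $A=\sum_{k=1}^la_k(\varepsilon)$ and $T=\lceil9A\sqrt N\rceil$.

\begin{enumerate}
\item[] \textbf{Input}: an oracle for $f$, a type $(l_1,\ldots,l_r)$, a number $\varepsilon$;
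\item evaluate $T$ independent uniform points and let $\alpha$ be the highest;
\item choose $\tau\in\{0,\ldots,T-1\}$ uniformly;
\item repeat $\tau$ times: choose $k$ with probability $a_k(\varepsilon)/A$, evaluate a uniform point $\alpha'$ at Hamming distance $k$ from $\alpha$, and replace $\alpha$ by $\alpha'$ if $\alpha'$ is higher;
\item[] \textbf{Output}: $\alpha$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For every $\varepsilon\in[0,1)$, the output is $\varepsilon$-strong with probability at least $0.9$. Hence
$$R_\varepsilon=O\Bigl(2^{n/2}\sum_{k=1}^la_k(\varepsilon)\Bigr).$$
\end{theorem}

\begin{proof}
Write $a_k=a_k(\varepsilon)$. The \emph{rank} of a point is the number of points higher than it. After step 1 the expected rank is $\sum_{i=1}^{N}(1-i/N)^T\le N/T$.

Suppose that the current point is not $\varepsilon$-strong. Let $i_k$ be the number of higher points at distance $k$ from it. The union bound gives $\sum_ki_k\pi_k>\varepsilon$. It follows that
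$$\sum_ki_k\frac{\pi_k}{\pi_k+\varepsilon}\ge\frac12 .$$
Indeed, if some $k$ has $i_k\ge1$ and $\pi_k\ge\varepsilon$, its term alone is at least $1/2$. Otherwise each term is at least $i_k\pi_k/(2\varepsilon)$. By the Cauchy--Schwarz inequality,
$$\frac14\le\Bigl(\sum_ka_ki_k\binom nk^{-1/2}\Bigr)^2\le A\sum_ka_ki_k^2\binom nk^{-1}.$$
Moving to the $i_k$ higher points at distance $k$ lowers the rank by distinct positive integers, whose sum is at least $i_k^2/2$. So one repetition in step 3 lowers the rank in expectation by at least
$$\sum_k\frac{a_k}A\cdot\frac{i_k^2}2\binom nk^{-1}\ge\frac1{8A^2}.$$

Imagine that $T$ repetitions are performed. The rank is nonnegative and never increases. Hence the expected number of repetitions that start at a point which is not $\varepsilon$-strong is at most $8A^2N/T$. The output is the starting point of a uniformly chosen repetition, so it fails with probability at most $8A^2N/T^2<0.1$. At most $2T$ evaluations are made. \qed
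\end{proof}

For the lower bound a single hidden path is no longer enough. If the only improvement at some point is one long move, that point is already strong. We give the point just enough long improving moves that it is not strong, and lead all of them to the same continuation. Grouping the moves into stars keeps the number of points needed for this small.

A \emph{$(k,g)$-star} consists of a set $C\subseteq X$ of size $k+1$, its \emph{center}, and $g$ distinct $k$-subsets of $C$, its \emph{leaves}. Put
$$\lambda=\ln\frac1{1-\varepsilon}\ge\varepsilon .$$

\begin{lemma}\label{lem:stars}
Let $2\le k\le l$, $1\le g\le k+1$ and $m=\lfloor2\lambda/(g\pi_k)\rfloor+1$. There are $m$ $(k,g)$-stars, not necessarily distinct, such that with probability greater than $\varepsilon$ at least one of their leaves lies in a block of a random merging mapping.
\end{lemma}

\begin{proof}
Fix a mapping $\mu$ of the prescribed type, and apply a uniform permutation of $X$ to a fixed star. For each leaf, consider the event that the leaf lies in a block and the center does not. Its probability is $\pi_k-\pi_{k+1}\ge\pi_k/2$, by \eqref{eq:pi}. These $g$ events are disjoint: since $k\ge2$, any two leaves intersect, and their union is the center. So some leaf lies in a block with probability at least $g\pi_k/2$.

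For $m$ independently permuted stars, the probability that no leaf lies in a block of $\mu$ is at most $e^{-mg\pi_k/2}<e^{-\lambda}=1-\varepsilon$. Averaging over $\mu$ shows that some fixed choice of the stars has the required property. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every type with $l\le(n+1)/2$ and every $\varepsilon\in[0,1)$,
$$R_\varepsilon=\Omega\Bigl(2^{n/2}\max_{1\le k\le l}a_k(\lambda)\Bigr),\qquad\lambda=\ln\frac1{1-\varepsilon}.$$
\end{theorem}

\begin{proof}
The term $k=1$ is covered by \eqref{eq:base}. Fix $k$ with $2\le k\le l$. Let $S$ be the set of vectors of weight at most $k+1$, and put $g=\lceil(k+1)/h\rceil\le k+1$. Take the $m$ stars of Lemma~\ref{lem:stars}, with centers $C_1,\ldots,C_m$.

\smallskip\noindent\emph{Construction of the link.}
For each $s\in S$ fix vectors $0^n=s^{(0)},s^{(1)},\ldots,s^{(g)}=s$, consecutive ones being at Hamming distance at most $h$. For a point $v$ and $s,\tilde s\in S$, define a list of $2g+1$ points:
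$$
\mathrm{path}(v;s,\tilde s)=\bigl(v\oplus s^{(0)},\ldots,v\oplus s^{(g)},\ v\oplus s\oplus\tilde s^{(1)},\ldots,v\oplus s\oplus\tilde s^{(g)}\bigr).
$$
The seed is $\xi=(\sigma,\theta)$, where $\sigma$ is a uniform permutation of $X$ and $\theta$ is an independent uniform vector of weight $k$. Write $u=u'\oplus u''$ with $u',u''\in S$ by a fixed rule. The link lists, in this order:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the images under $\sigma$ of all $mg$ leaves;
\item for $i=1,\ldots,m$, the list $\mathrm{path}(\sigma C_i;\theta,\sigma C_i)$, which leads from $\sigma C_i$ through $\sigma C_i\oplus\theta$ to $\theta$;
\item the list $\mathrm{path}(\theta;u',u'')$, which leads from $\theta$ to $\theta\oplus u$.
\end{enumerate}

Condition (L1) holds. To check (L2), let $U_j$ denote the set of vectors of weight $j$. An entry of (i) is uniform on $U_k$. An entry $\sigma C_i\oplus\theta^{(j)}$ of (ii) is, given $\theta$, uniform on a translate of $U_{k+1}$. Every remaining entry is $\theta$ plus a function of $\sigma$ and $u$, so given $\sigma$ it is uniform on a translate of $U_k$. Moreover,
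$$\frac{|U_{k+1}|}{|U_k|}=\frac{n-k}{k+1}\ge\frac{n-1}{n+3}\ge\frac13 .$$
Thus (L2) holds with $M=\frac13\binom nk\ge1$.

\smallskip\noindent\emph{Length of the link.}
If $k\le h$, then $g\le2$. If $k>h$, then $\pi_{h+1}\le\varepsilon$ and \eqref{eq:pi} give $\varepsilon/\pi_k\ge2^{k-h-1}\ge k-h$, while $g\le2+k-h$. In both cases $g\le2+\lambda/\pi_k$. Since $mg\le2\lambda/\pi_k+g$, we obtain
$$w=mg+(m+1)(2g+1)\le7mg\le21(1+\lambda/\pi_k).$$
Therefore
\begin{equation}\label{eq:target}
\sqrt{NM}/w=\Omega\bigl(\sqrt N\,a_k(\lambda)\bigr).
\end{equation}

\smallskip\noindent\emph{The only $\varepsilon$-strong point is $\alpha_L$.}
A point with a better point within Hamming distance $h$ is not $\varepsilon$-strong, because $\pi_1\ge\ldots\ge\pi_h>\varepsilon$. By (F1), this excludes all unlisted points. Let $v\ne\alpha_L$ be listed, and consider its last occurrence. We use (F2) in each of the following cases.
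\begin{enumerate}[label=\alph*.]
\item It is the final entry $\alpha_{t-1}$ of $P_{t-1}$, with $1\le t\le L$. Then $v\oplus\sigma_tB$ is better than $v$ for every leaf $B$, where $\sigma_t$ is the permutation in $\xi_t$. The distribution of $\mu$ is invariant under permutations of $X$. By Lemma~\ref{lem:stars}, one of these moves belongs to $S_\mu$ with probability greater than $\varepsilon$.
\item It comes from a leaf in (i). Then the corresponding center occurs later and is at distance 1.
\item It is a non-final entry of a path in (ii) or (iii). Then the next entry is within distance $h$.
\end{enumerate}
The final entry of a path in (ii) reappears at the start of (iii), so it is not a last occurrence. The cases are thus exhaustive, and $v$ is not $\varepsilon$-strong.

If $w\le c_0M$, Lemma~\ref{lem:link} now gives $R_\varepsilon=\Omega(\sqrt{NM}/w)$. If $w>c_0M$, then $\sqrt{NM}/w\le\sqrt N/c_0$, and the same bound follows from \eqref{eq:base}. Together with \eqref{eq:target}, this proves the theorem. \qed
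\end{proof}

To compare the two bounds, put $z=l/\sqrt n$. We have $b_1=\sqrt n$. From \eqref{eq:pi} and $l-k\le l(n-k)/n\le z\sqrt{n-k}$ we get
\begin{equation}\label{eq:ratio}
\frac{b_{k+1}}{b_k}\le\frac{l-k}{\sqrt{(k+1)(n-k)}}\le\frac z{\sqrt{k+1}}\qquad(1\le k<l).
\end{equation}

\begin{corollary}\label{cor:gap}
For $0\le\varepsilon\le1/2$, the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $O(1+l^2/n)$. In particular, if $l=O(\sqrt n)$, then $R_\varepsilon=\Theta(2^{n/2}\max_ka_k(\varepsilon))$ uniformly in $\varepsilon\in[0,1/2]$.
\end{corollary}

\begin{proof}
Here $\lambda\le2\varepsilon$, so $a_k(\lambda)\ge a_k(\varepsilon)/2$. It suffices to prove the following inequality, which holds for every $\varepsilon\in[0,1)$:
\begin{equation}\label{eq:summax}
\sum_ka_k(\varepsilon)\le(4z^2+9)\,a,\qquad\text{where }a=\max_ka_k(\varepsilon).
\end{equation}
The terms with $k\le4z^2$ contribute at most $4z^2a$. If $l\ge n/4$, there are no other terms. Otherwise $\binom nk\ge3\binom n{k-1}$ for $k\le l$, so the terms with $k\le h$ contribute at most
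$$\binom nh^{1/2}\big/\bigl(1-3^{-1/2}\bigr)\le5a_h(\varepsilon)\le5a .$$
For $k>\max(h,4z^2)$ we have $b_k/(2\varepsilon)\le a_k(\varepsilon)\le b_k/\varepsilon$, and $b_k$ at least halves at each step by \eqref{eq:ratio}. These terms contribute at most $4a$. \qed
\end{proof}

\section{Results for uniform merging mappings}\label{sec:uniform}

We now evaluate the bounds for equal blocks: $n=rl$ with $r,l\ge2$. In this case the first inequality in \eqref{eq:ratio} is an equality.

\begin{corollary}\label{cor:uniform}
Let all blocks have size $l\le n/2$ and fix $\varepsilon\in(0,1)$. With constants depending on $\varepsilon$, the following hold.
\begin{enumerate}[label=\alph*.]
\item There are $c_1,c_2>0$ such that
$$c_1\,2^{l^2/(16n)}\le\frac{R_\varepsilon}{\sqrt{n2^n}}\le c_2\,e^{l^2/n}.$$
Hence $R_\varepsilon=\Theta(\sqrt{n2^n})$ if and only if $l=O(\sqrt n)$.
\item If $l/\sqrt n\to\infty$ and $l/n\to0$, then $R_\varepsilon=\sqrt{n2^n}\,\exp\bigl((\tfrac12+o(1))\,l^2/n\bigr)$.
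\item If $r=2$, then $R_\varepsilon$ equals $(1+\sqrt2)^{n/2}$ up to factors polynomial in $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $\varepsilon$, both $a_k(\varepsilon)$ and $a_k(\lambda)$ are $\Theta(b_k)$. By \eqref{eq:ratio}, $b_{j+1}\le\sqrt n\,z^j/\sqrt{j!}$.

a. The Cauchy--Schwarz inequality gives
$$\sum_kb_k\le\sqrt n\,\Bigl(\sum_{j\ge0}2^{-j}\Bigr)^{1/2}\Bigl(\sum_{j\ge0}\frac{(2z^2)^j}{j!}\Bigr)^{1/2}=\sqrt{2n}\,e^{z^2}.$$
If $k+1\le z^2/16$, then $k\le l/2$ and $b_{k+1}/b_k\ge z/(2\sqrt{k+1})\ge2$. Hence $\max_kb_k\ge\sqrt n\,2^{z^2/16-2}$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.

b. Since $z^{2j}/j!\le e^{z^2}$, every $b_k$ is at most $\sqrt n\,e^{z^2/2}$. With \eqref{eq:summax} this gives the upper bound. For the lower bound take $k=\lfloor z^2\rfloor=o(l)$. By Stirling's formula,
$$b_k\ge\sqrt n\,(1-k/l)^{k-1}\frac{z^{k-1}}{\sqrt{k!}}=\sqrt n\,\exp\bigl((\tfrac12-o(1))z^2\bigr).$$

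c. Here $b_k^2=4\binom{n/2}k^2/\binom nk$. For $k=\kappa n$ this is $e^{n\varphi(\kappa)}$ up to polynomial factors, where $\varphi(\kappa)=H(2\kappa)-H(\kappa)$ and $H$ is the binary entropy in natural units. On $(0,1/2)$ we have
$$
\varphi'(\kappa)=\ln\frac{(1-2\kappa)^2}{4\kappa(1-\kappa)},\qquad
\varphi(\kappa)-\kappa\varphi'(\kappa)=\ln\frac{1-\kappa}{1-2\kappa}.
$$
The derivative decreases and vanishes when $1-2\kappa=1/\sqrt2$. At this point $e^{\varphi}=(1+\sqrt2)/2$. Rounding $\kappa n$ to an integer changes $e^{n\varphi}$ by a bounded factor. So $2^n\max_kb_k^2$ equals $(1+\sqrt2)^n$ up to polynomial factors. \qed
\end{proof}

One iteration of MVHC promises less than a strong point. It returns some mapping $\mu$ together with an $S_\mu$-maximum. One could hope to speed this up by choosing the blocks from the observed values of $f$. Let $R^*$ be the cost of finding any pair $(\mu,\alpha)$ in which $\mu$ has the prescribed type and $\alpha$ is an $S_\mu$-maximum. The next statement shows that this freedom saves at most a polynomial factor.

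\begin{corollary}\label{cor:free}
For every type with $l\le(n+1)/2$,
$$
R^*=\Omega\Bigl(\frac{2^{n/2}\max_kb_k}{n\ln r}\Bigr),\qquad
R^*=O\Bigl(2^{n/2}\sum_kb_k\Bigr).
$$
For equal blocks of size $l=O(\sqrt n)$ we have $R^*=\Theta(\sqrt{n2^n})$. For two equal blocks, $R^*$ equals $(1+\sqrt2)^{n/2}$ up to polynomial factors.
\end{corollary}

\begin{proof}
For the upper bound, run the algorithm of Theorem~\ref{thm:upper} with $\varepsilon=0.1$ and then draw a random $\mu$. This succeeds with probability at least $0.81$.

There are at most $r^n$ mappings of the prescribed type. A local maximum for one of them is therefore $\varepsilon$-strong with $\varepsilon=1-r^{-n}$. Theorem~\ref{thm:lower} with $\lambda=n\ln r$ gives the lower bound. The two special cases follow from \eqref{eq:base} and the estimates of $b_k$ above. \qed
\end{proof}

Table~\ref{tab} compares three requirements. Its last two rows follow from Theorem~\ref{thm:fixed}: one mapping has $|S_\mu|=r(2^l-1)+1$, and all mappings together give the Hamming ball of radius $l$. One fixed mapping can cost more than almost all mappings because the hard function may be tailored to it.

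\begin{table}[ht]
\centering
\caption{Cost of a local maximum for equal blocks of size $l$. Here $\varepsilon\in(0,1)$ is fixed, and the entry marked $\dagger$ omits polynomial factors}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Local maximum for & $l=O(\sqrt n)$ & $l=n/2$\\
\hline
all but an $\varepsilon$-fraction of mappings & $\Theta(\sqrt{n2^n})$ & $(1+\sqrt2)^{n/2}\approx1.554^n\ {}^\dagger$\\
\hline
one mapping fixed in advance & $\Theta(\sqrt{r2^l2^n})$ & $\Theta(2^{3n/4})\approx1.682^n$\\
\hline
all mappings & $\Theta\bigl(\binom nl^{1/2}2^{n/2}\bigr)$ & $\Theta(2^n)$\\
\hline
\end{tabular}
\end{table}

\section{Related work (briefly)}

Merging mappings, MVHC and strong local extrema were introduced by Semenov \cite{Semenov}, as a form of Variable Neighborhood Search \cite{VNS}. That paper bounds the running time of an evolutionary variant, which we do not consider here. It gives no running time bound for MVHC.

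Black-box lower bounds for randomized local search begin with Aldous \cite{Aldous}. Aaronson \cite{Aaronson} improved the bound for the hypercube. Zhang \cite{Zhang} made it tight and asked on which graphs Aldous's algorithm is optimal. Zhang's method uses one factor of a product graph as a clock. It also applies to the graph of a single merging mapping, which is a product of cliques. Theorem~\ref{thm:fixed} needs no product structure, and so it covers arbitrary unions of mappings and Hamming balls of every radius.

For general Cayley graphs, Br\^anzei, Choo and Recker \cite{BCR}, following Dinh and Russell \cite{DR}, proved a lower bound of order $\sqrt N$ divided by the diameter. A bound in terms of mixing time appears in \cite{BR}. Neither bound exceeds order $\sqrt N$, so neither shows the cost of a larger neighborhood. A recent overview is given in \cite{BPP}. All these papers treat one fixed graph. We know of no earlier bounds for points that are locally optimal for most of a family of random neighborhoods.

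Several ingredients of our proofs come from this literature. The sampling step and the use of ranks in Theorem~\ref{thm:upper} are Aldous's, and the mutation in step 3 is unbiased in the sense of \cite{LW}. Lemma~\ref{lem:progress} is a counterpart, without a clock, of Zhang's bound $\Omega(L/\sum_dp_d)$. Comparing a run with a run on a truncated chain is a standard device in oracle lower bounds; see, for example, \cite{CDHS}. The walk of Lemma~\ref{lem:walk} combines Aaronson's coordinate loop, applied here to the steps of a longest shortest path, with the paths to uniformly random points used in \cite{DR}.

\section{Conclusion}

For black-box functions, Theorems~\ref{thm:upper} and~\ref{thm:lower} show how far local search with merged variables can be improved. With equal blocks and fixed $\varepsilon\in(0,1)$, a strong local extremum has the same order of cost as an ordinary one exactly when the blocks have size $O(\sqrt n)$. Beyond this size the extra factor is exponential in $l^2/n$. Choosing the blocks adaptively saves at most a polynomial factor.

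When $l/\sqrt n\to\infty$, our bounds still differ by the ratio between $\sum_ka_k(\varepsilon)$ and $\max_ka_k(\varepsilon)$, which is $O(l^2/n)$. We have not closed this gap. The lower bounds concern functions given by an oracle, and they do not restrict algorithms that inspect an explicit description such as a CNF.

\end{document}
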